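\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}[1]{\left\|{#1}\right\|_{\mathrm{op}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HSK}{H_{\mathrm{SK}}}
\newcommand{\ov}{\mathbf{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Storage Capacity for Sparse Hopfield Networks and Maximum Likelihood Recovery in Random Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Hopfield network that stores $\alpha d$ random patterns by Hebb's rule on an Erd\H{o}s--R\'enyi graph with $n$ nodes and average degree $d$, where $1\ll d\ll n$. We prove that at inverse temperature $\beta\in(0,\infty]$ the network has retrieval states if and only if $\alpha<1<\beta$. Its storage capacity is therefore exactly $\alpha_c=1$, as Watkin and Sherrington predicted in 1991. The main step is a short inequality for tilted Gaussian measures, which determines the response of the Sherrington--Kirkpatrick model to a small field, uniformly down to zero temperature. We then apply the same estimate to $\pm1$ synchronization. With Gaussian noise, or on a random signed graph of large degree, we show that the maximum likelihood estimator is correlated with the truth exactly above the spectral threshold.

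\medskip
{\footnotesize\noindent\textbf{\texttt{MSC2020:}} 68T05, 82B44, 62H30, 05C80

\noindent\textbf{\texttt{Keywords:}} associative memory, storage capacity, signed graphs, synchronization, maximum likelihood, Parisi formula}
\end{abstract}

\section{Introduction}

Since the work of Hopfield~\cite{hopfield}, the first question asked of an associative memory has been how many patterns it can hold. For $n$ fully connected neurons trained by Hebb's rule, Amit, Gutfreund and Sompolinsky~\cite{ags} called a state a \emph{retrieval state} if it has macroscopic overlap with one stored pattern. They predicted that such states survive up to about $0.138n$ patterns. Biological and hardware networks are far from fully connected, however, and their capacity is naturally measured against the number $d$ of synapses per neuron.

This paper concerns the standard model of such a network. Draw $M\approx\alpha d$ independent uniform patterns $\xi^1,\dotsc,\xi^M\in\{\pm1\}^n$. Join each pair of neurons with probability $d/n$, and give the edge $\{i,j\}$ the signed weight $\sum_\mu\xi_i^\mu\xi_j^\mu$. Watkin and Sherrington~\cite{ws} argued by the replica method that for $1\ll d\ll n$ this network behaves like a Sherrington--Kirkpatrick (SK) spin glass with a ferromagnetic bias; see also~\cite{cn}. The replica symmetric calculation gives the capacity $\alpha_c=2/\pi$, and they predicted that replica symmetry breaking raises it to $\alpha_c=1$. Our main result proves this prediction and locates the retrieval phase at every temperature.

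\begin{theorem}[Informal statement of Theorem~\ref{th:hopfield}]
Let $d\to\infty$, $d=o(n)$ and $M/d\to\alpha$, and let $\beta\in(0,\infty]$ be the inverse temperature. The following hold with high probability.
\begin{enumerate}[label={\normalfont(\arabic*)}]
\item If $\alpha<1<\beta$, then every pattern has a retrieval state of asymptotically optimal free energy. These states and their negatives are separated by barriers of height $\Omega(n)$, and there are no other optimal states.
\item If $\alpha\geq1$ or $\beta\leq1$, then the optimal states have vanishing overlap with all patterns. Moreover, the free energy strictly worsens as the overlap with a pattern grows, so there is no metastable retrieval state either.
\end{enumerate}
\end{theorem}

The difficulty is that at low temperature the transition lies inside the spin glass phase, where the Parisi formula has no known explicit solution. Its location is set by a single number, the response of the SK model to a small external field. Toulouse~\cite{toulouse} argued that this response equals $1$ throughout the spin glass phase. Our main technical result is a form of this statement that is uniform in the temperature.

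\begin{theorem}[Informal statement of Theorem~\ref{th:response}]
At or below its critical temperature, the SK model in a field $h>0$ has magnetization at most $\sqrt{1-e^{-h^2}}$. As $h\to0$ its magnetization is at least $(1-o(1))h$, uniformly in the temperature.
\end{theorem}

This also answers a question about signed graphs. Suppose that the sign of each edge reports whether the hidden labels of its endpoints agree, and is flipped with probability $s$. The maximum likelihood estimator is the labeling that frustrates the fewest edges. Javanmard, Montanari and Ricci-Tersenghi~\cite{jmrt} predicted, in the Gaussian version of this problem, that it has the same threshold as the Bayes estimator.

\begin{theorem}[Informal statement of Theorem~\ref{th:mle}]
On a random signed graph of average degree $d\to\infty$ with $(1-2s)\sqrt d\to\lambda$, the maximum likelihood estimator is correlated with the hidden labels if and only if $\lambda>1$. The same holds for Gaussian synchronization with signal-to-noise ratio $\lambda$.
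\end{theorem}

\subsection{Related work}

Rigorous lower bounds on capacity at linear load begin with Newman~\cite{newman}. Sparse networks are treated in~\cite{bg,kp,lv11,lv15}. The closest result is that of L\"owe and Vermet~\cite{lv11}, who obtain about $0.03d$ patterns above the connectivity threshold. They ask for an energy barrier close to the pattern, which is stricter than the criterion of~\cite{ags,ws} used here. To our knowledge, the exact capacity of the sparse symmetric network had not been established under either criterion. When the dilution is asymmetric and extreme, the dynamics is exactly solvable and the capacity is $2/\pi$~\cite{dgz}.

W.-K.~Chen~\cite{chen14} expressed the free energy of the SK model with a ferromagnetic bias as a maximum over external fields, and we use the same linearization. Our passage from sparse to Gaussian disorder follows~\cite{ch,dms}. Monotonicity arguments like the one in Lemma~\ref{lem:properties} go back to Panchenko~\cite{panchenko}.

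Zhou~\cite{zhou} proved full replica symmetry breaking just below the critical temperature. We also recall 2026 preprints of P.~Lopatto and of H.-B.~Chen announcing that the zero-field Parisi measure is supported on an interval at all lower temperatures, including zero. Such a description implies Toulouse's identity at zero field, so we claim no priority for that identity. We do not use these works. Lemma~\ref{lem:tilt} gives a direct route to the uniform statement that we need.

For Gaussian synchronization, no estimator is correlated with the truth when $\lambda\leq1$~\cite{dam}. Spectral and semidefinite methods succeed when $\lambda>1$~\cite{ms,jmrt}. These results do not constrain the maximizer of the likelihood. The elementary comparison of the planted energy with the SK ground state energy covers only $\lambda$ above roughly $1.53$.

\subsection{Outline of this article}

Section~\ref{sec:background} defines the models and states the facts about the Parisi formula that we use. Section~\ref{sec:response} bounds the response of the SK model to a field. Section~\ref{sec:application} applies these bounds to the Hopfield network and to maximum likelihood estimation. Proofs of the supporting lemmas are collected in Appendix~\ref{sec:missing}.

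\section{Background}\label{sec:background}

We write $\Sigma=\{\pm1\}^n$, $|\cdot|$ for the Euclidean norm, and $e_\mu$ for a coordinate vector. The centered Gaussian density of variance $t$ is $\varphi_t$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, and $o_P(1)$ denotes a quantity that tends to $0$ in probability.

\subsection{Hopfield networks and retrieval}

Let $\Xi\in\{\pm1\}^{n\times M}$ have independent uniform entries. Its columns are the patterns $\xi^\mu$, and we denote its rows by $\xi_i\in\R^M$. The \emph{overlap vector} of $\sigma\in\Sigma$ is $\ov(\sigma)=\Xi^T\sigma/n$, with coordinates $m_\mu(\sigma)$. We always have $M=o(n)$, so that
\begin{equation}\label{eq:gram}
\op{\Xi^T\Xi/n-I}=o_P(1)
\end{equation}
by~\cite[Theorem 4.6.1]{vershynin}. In particular, with high probability $|\ov(\sigma)|\leq2$ for all $\sigma$.

\begin{definition}[Sparse Hopfield network]
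Let $(A_{ij})_{i<j}$ be independent Bernoulli variables of mean $d/n$, independent of $\Xi$. Set
\[
H(\sigma)=\frac1d\sum_{i<j}A_{ij}\,(\xi_i\cdot\xi_j)\,\sigma_i\sigma_j .
\]
The free energy of $S\subseteq\Sigma$ at inverse temperature $\beta$ is
\[
\cF_\beta(S)=\frac1{\beta n}\log\sum_{\sigma\in S}e^{\beta H(\sigma)},\qquad \cF_\infty(S)=\frac1n\max_{\sigma\in S}H(\sigma),
\]
with the value $-\infty$ when $S$ is empty.
\end{definition}

With this sign convention larger values are better, and the usual asynchronous update never decreases $H$. For nonempty $S$ we have
\begin{equation}\label{eq:softmax}
0\leq\cF_\beta(S)-\cF_\infty(S)\leq\beta^{-1}\log2 .
\end{equation}
Given $m_0>0$ and $\varepsilon>0$, we describe retrieval through the sets
\[
R_\mu^\pm=\Big\{\sigma:\ \pm m_\mu(\sigma)\geq m_0,\ \sum_{\nu\neq\mu}m_\nu(\sigma)^2\leq\varepsilon^2\Big\},\qquad
B_\mu(m,\varepsilon)=\{\sigma:|\ov(\sigma)-me_\mu|\leq\varepsilon\}.
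\]
We write $R$ for the union of the $2M$ sets $R_\mu^\pm$.

\subsection{The SK model and the Parisi formula}

Let $\HSK(\sigma)=n^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$, where the $g_{ij}$ are independent standard Gaussians. For $\theta\in(0,\infty)$ and $h\in\R$, put
\[
P_\theta(h)=\lim_{n\to\infty}\frac1{\theta n}\E\log\sum_{\sigma}\exp\theta\Big(\HSK(\sigma)+h\sum_i\sigma_i\Big).
\]
This function is even, convex and $1$-Lipschitz. It satisfies $P_\theta(h)\geq|h|$ and $P_\theta(0)\leq1+\theta^{-1}$.

For a probability measure $\pi$ on $[0,1]$, set $\gamma(t)=\theta\pi([0,t])$. Let $\Phi=\Phi_\gamma$ solve
\[
\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\theta^{-1}\log(2\cosh\theta x).
\]
The solution is even in $x$, and its spatial derivatives of all positive orders are bounded and continuous~\cite{ac,jt}. We write $u=\Phi_x$, and we let $X$ be the diffusion
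\[
dX_t=\gamma(t)u(t,X_t)\,dt+dB_t ,
\]
where $B$ is a Brownian motion. We use the following known results.

\begin{theorem}[Parisi formula]\label{th:parisi}
Let $\theta\in(0,\infty)$.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item {\normalfont(Guerra~\cite{guerra}; see~\cite[Chapter 14]{talbook} for random fields.)} For every $n$, every $\gamma$, and all bounded i.i.d.\ variables $Y_i$ independent of $g$,
\[
\frac1{\theta n}\E\log\sum_\sigma\exp\theta\Big(\HSK(\sigma)+\sum_iY_i\sigma_i\Big)\leq\E\Phi_\gamma(0,Y_1)-\frac12\int_0^1t\gamma(t)\,dt+\frac\theta n .
\]
\item {\normalfont(Talagrand~\cite{talagrand}.)} We have $P_\theta(h)=\min_\gamma\{\Phi_\gamma(0,h)-\frac12\int_0^1t\gamma(t)\,dt\}$. The minimizer $\pi$ is unique~{\normalfont\cite{ac}} and is called the Parisi measure at $(\theta,h)$.
\item {\normalfont(\cite{chen17,jt}.)} If $\pi$ is the Parisi measure at $(\theta,h)$ and $X_0=h$, then every $q\in\operatorname{supp}\pi$ satisfies
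\begin{equation}\label{eq:optimality}
\E u(q,X_q)^2=q,\qquad\E u_x(q,X_q)^2\leq1 .
\end{equation}
\end{enumerate}
\end{theorem}

The next lemma records some consequences.

\begin{lemma}\label{lem:properties}
For every $\gamma$ the following hold.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item We have $|u|<1$ and $0<u_x\leq\theta(1-u^2)$. For $0\leq\kappa\leq\gamma(t)$, the function $u_x(t,x)+\kappa u(t,x)^2$ is nonincreasing in $|x|$. In particular $u(t,\cdot)$ is concave on $[0,\infty)$.
\item Let $X_0=h$ and $\Gamma(s)=\E u(s,X_s)^2$. Then $u(s,X_s)$ is a martingale, and
\[
\Gamma'(s)=\E u_x(s,X_s)^2,\qquad\Gamma''(s)\leq\E u_{xx}(s,X_s)^2\ \text{ a.e.},\qquad u_x(0,h)=\E u_x(s,X_s)+\int_0^s\gamma\,d\Gamma .
\]
\end{enumerate}
If $\pi$ is the Parisi measure at $(\theta,h)$ and $q_0=\min\operatorname{supp}\pi$, then we also have:
\begin{enumerate}[label={\normalfont(\roman*)},start=3]
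\item $P_\theta'(h)=u(0,h)$, $\ q_0\geq u(0,h)^2$, and $u_x(0,h)=\int_0^1\gamma(t)\,dt\leq1$. The derivative $P_\theta'$ is continuous and maps $[0,\infty)$ onto $[0,1)$.
\item $|u_{xx}|\leq C$ on $[0,1/4]\times\R$, for an absolute constant $C$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:background}.

\section{The response of the SK model to an external field}\label{sec:response}

The limiting magnetization of the SK model is $P_\theta'(h)$. This section proves the following bounds on it.

\begin{theorem}\label{th:response}
\begin{enumerate}[label={\normalfont(\roman*)}]
\item For all $\theta\in(0,\infty)$ and $h\geq0$, we have $P_\theta'(h)\leq\min\big\{\tanh\theta h,\sqrt{1-e^{-h^2}}\big\}$.
\item Let $\theta_0>0$ and $0<\chi<\min\{1,\theta_0\}$. There is $h_0>0$ such that $P_\theta'(h)\geq\chi h$ for all $\theta\in[\theta_0,\infty)$ and $h\in[0,h_0]$.
\end{enumerate}
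\end{theorem}

The substance is in part (ii). We will see that a response smaller than $\chi$ forces a gap near the origin in the support of the Parisi measure. At the right end of that gap, the law of $X$ is nearly a tilted Gaussian. For such a law, the two conditions in~\eqref{eq:optimality} force the response to be at least $1$.

\subsection{An inequality for tilted Gaussian measures}

\begin{lemma}\label{lem:tilt}
Let $r\geq0$, and let $v:\R\to\R$ be odd, bounded, nondecreasing and locally absolutely continuous. Suppose that $w=v'+rv^2$ agrees almost everywhere with a nonincreasing function of $|y|$. Let $\E$ denote expectation under the density proportional to $\varphi_1(y)\exp(r\int_0^yv)$. If
\[
\E v^2=1\qquad\text{and}\qquad\E v'^2\leq1,
\]
then $\E w\geq1$.
\end{lemma}

\begin{proof}
Suppose that $\E w<1$. Since $v'\geq0$, this gives $r<1$. Write the density as $\psi^2\varphi_1$ with $\psi>0$, let $\E_0$ denote the standard Gaussian expectation, and put $F=v\psi$. Then $\psi$ is even, $F$ is odd, and
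\[
\E_0\psi^2=\E_0F^2=1,\qquad\psi'=\frac r2F,\qquad F'=\Big(v'+\frac r2v^2\Big)\psi\geq0 .
\]
As functions of $|y|$, $v^2$ is nondecreasing and $w$ is nonincreasing. Chebyshev's association inequality gives $\E v^2w\leq\E w<1$, and Jensen's inequality gives $\E v^4\geq1$. Hence
\[
\E_0F'^2=\E v'^2+r\,\E v^2w-\frac34r^2\,\E v^4\leq1+T,\qquad\text{where }T=r-\frac34r^2\in\Big[0,\frac13\Big].
\]
Let $f_1,f_3,f_5,\dotsc$ be the coefficients of $F$ in the orthonormal Hermite basis. Then $\sum f_j^2=1$ and $\sum jf_j^2=\E_0F'^2$, so $\sum_{j\geq3}(j-1)f_j^2\leq T$. It follows that
\[
\E_0F'=f_1\geq\sqrt{1-T/2},\qquad\Var_0(F')=\sum_{j\geq3}jf_j^2\leq\frac32T\leq\frac12 .
\]
Since $\psi$ is even, its Hermite expansion gives $\Var_0(\psi)\leq\frac12\E_0\psi'^2=r^2/8$. Thus $\E_0\psi\geq\sqrt{1-r^2/8}$. We also have
\[
\Big(1-\frac{r^2}8\Big)\Big(1-\frac T2\Big)\geq1-\frac r2+\frac{r^2}4\geq\Big(1-\frac r4\Big)^2 .
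\]
By the Cauchy--Schwarz inequality,
\[
\E w-\frac r2=\E_0[\psi F']\geq\E_0\psi\;\E_0F'-\sqrt{\Var_0(\psi)\Var_0(F')}\geq\Big(1-\frac r4\Big)-\frac r4 .
\]
So $\E w\geq1$, a contradiction.
\end{proof}

\subsection{Bounds on the magnetization}

\begin{proof}[Proof of Theorem~\ref{th:response}(i)]
Let $h>0$, and take the Parisi measure at $(\theta,h)$. Integrating $u_x\leq\theta(1-u^2)$ from $0$ to $h$ gives $P_\theta'(h)=u(0,h)\leq\tanh\theta h$.

For the second bound, note that $q_0\geq u(0,h)^2>0$ and that $\gamma=0$ on $[0,q_0)$. Hence $Y=X_{q_0}$ has law $N(h,q_0)$. Since $u(q_0,\cdot)$ is odd, conditioning on $|Y|$ gives
\[
u(0,h)=\E u(q_0,Y)=\E\big[u(q_0,Y)\tanh(hY/q_0)\big].
\]
Put $s=h^2/q_0$ and let $Z$ be standard Gaussian. A change of measure and Jensen's inequality give
\[
\E\cosh^{-2}(hY/q_0)=e^{-s/2}\,\E\frac1{\cosh(\sqrt sZ)}\geq e^{-s}.
\]
By Cauchy--Schwarz and~\eqref{eq:optimality}, $u(0,h)^2\leq q_0(1-e^{-h^2/q_0})$. The right side is increasing in $q_0$, and $q_0\leq1$.
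\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:response}(ii)]
Suppose not. Then there are $\theta_k\geq\theta_0$ and $h_k\downarrow0$ with $P_{\theta_k}'(h_k)<\chi h_k$. Let $\pi_k,\gamma_k,u_k,X^k,\Gamma_k$ be the objects attached to the Parisi measure at $(\theta_k,h_k)$, with $X^k_0=h_k$. By the concavity of $u_k(0,\cdot)$ and Lemma~\ref{lem:properties}(iii),
\begin{equation}\label{eq:small}
\int_0^1\gamma_k(t)\,dt=\partial_xu_k(0,h_k)\leq\frac{u_k(0,h_k)}{h_k}<\chi .
\end{equation}

\emph{Step 1: the support has a gap.} By~\eqref{eq:small} we have $\Gamma_k'(0)\leq\chi^2<1$. By Lemma~\ref{lem:properties}(ii) and (iv), there are $\delta,c>0$, independent of $k$, such that $\Gamma_k'\leq1-c$ on $[0,\delta]$. Since $\Gamma_k(0)\leq h_k^2$, we get
\[
\Gamma_k(s)\leq h_k^2+(1-c)s\qquad(0\leq s\leq\delta).
\]
Put $\epsilon_k=h_k^2/c$ and take $k$ large. Then $\Gamma_k(\epsilon_k)\leq\epsilon_k$, and by~\eqref{eq:optimality} the support of $\pi_k$ avoids $(\epsilon_k,\delta]$. The support is not contained in $[0,\epsilon_k]$, since that would give $\int\gamma_k\geq\theta_0(1-\epsilon_k)>\chi$.

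Let $q_k$ be the least point of the support above $\delta$. On $[\epsilon_k,q_k)$ the function $\gamma_k$ equals a constant $\kappa_k$, and $\kappa_k\leq2$ by~\eqref{eq:small}. Pass to a subsequence along which $q_k\to q\geq\delta$ and $\kappa_k\to\kappa$.

\emph{Step 2: the law at the end of the gap.} Write $z_k=u_k(q_k,\cdot)$ and $U_k(x)=\int_0^xz_k$. The functions $U_k$ are nonnegative and $1$-Lipschitz, so we may assume that $U_k\to U$ locally uniformly. On $[\epsilon_k,q_k]$ the function $\exp(\kappa_k\Phi_{\gamma_k})$ solves the backward heat equation, and $X^k$ is the corresponding Doob transform of Brownian motion. Its transition density over this interval is
\[
p_k(y,x)=\frac{\varphi_{q_k-\epsilon_k}(x-y)\,e^{\kappa_kU_k(x)}}{\int\varphi_{q_k-\epsilon_k}(x'-y)\,e^{\kappa_kU_k(x')}\,dx'} .
\]
The denominator is at least $1$. The drift of $X^k$ on $[0,\epsilon_k]$ is at most $2$ in absolute value, so $X^k_{\epsilon_k}\to0$ in probability. Therefore the density $\rho_k$ of $X^k_{q_k}$ converges locally uniformly to the probability density $\rho\propto\varphi_qe^{\kappa U}$. By Scheff\'e's lemma it also converges in $L^1$.

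\emph{Step 3: passage to the limit.} By~\eqref{eq:optimality}, $\int z_k^2\rho_k=q_k$ and $\int z_k'^2\rho_k\leq1$. Since $\rho>0$, the functions $z_k$ are bounded in $H^1$ on every bounded interval. Along a subsequence they converge locally uniformly to $z=U'$, which is locally absolutely continuous, odd, bounded and nondecreasing. The $z_k$ are concave on $[0,\infty)$, so $z_k'\to z'$ almost everywhere.

Since $\kappa_k\leq\gamma_k(q_k)$, Lemma~\ref{lem:properties}(i) shows that $z'+\kappa z^2$ is nonincreasing in $|x|$ outside a null set. Bounded convergence and Fatou's lemma give
\[
\int z^2\rho=q,\qquad\int z'^2\rho\leq1 .
\]
Thus Lemma~\ref{lem:tilt} applies to $v(y)=z(\sqrt q\,y)/\sqrt q$ with $r=\kappa q$. It yields $\int z'\rho+\kappa q\geq1$.

On the other hand, \eqref{eq:small} and Lemma~\ref{lem:properties}(ii) give
\[
\chi>\partial_xu_k(0,h_k)\geq\int z_k'\rho_k+\kappa_k(q_k-\epsilon_k).
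\]
By Fatou's lemma, $\chi\geq\int z'\rho+\kappa q\geq1$. This is a contradiction.
\end{proof}

To exclude mixtures of several patterns, we also need that a field of constant magnitude is best among all fields with a given second moment.

\begin{lemma}\label{lem:jensen}
Let $\Phi$ correspond to the Parisi measure at $(\theta,h)$, and let $\E Y^2=h^2$.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item We have $\E\Phi(0,Y)\leq\Phi(0,h)$.
\item For all $\theta_0,K>0$ there is $c>0$ with the following property. If $\theta\geq\theta_0$, $K^{-1}\leq h\leq K$, $\E Y^8\leq K$ and $\Var(Y^2)\geq K^{-1}$, then $\E\Phi(0,Y)\leq\Phi(0,h)-c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:response}.

\section{Application: Storage capacity and maximum likelihood}\label{sec:application}

We can now state the main result in full.

\begin{theorem}\label{th:hopfield}
Let $d\to\infty$, $d=o(n)$ and $M/d\to\alpha\in(0,\infty)$, and fix $\beta\in(0,\infty]$.
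\begin{enumerate}[label={\normalfont(\roman*)}]
\item Suppose that $\alpha<1<\beta$. There is $m_0>0$ such that for each $\varepsilon\in(0,m_0/2]$ there is $c>0$ for which
\[
\min_{\mu,\pm}\cF_\beta(R_\mu^\pm)\geq\cF_\beta(\Sigma)-o_P(1),\qquad\cF_\beta(\Sigma\setminus R)\leq\cF_\beta(\Sigma)-c+o_P(1).
\]
\item Suppose that $\alpha\geq1$ or $\beta\leq1$. For each $\varepsilon>0$ there is $c>0$ for which
\[
\cF_\beta(\{\sigma:|\ov(\sigma)|\geq\varepsilon\})\leq\cF_\beta(\Sigma)-c+o_P(1).
\]
Moreover, for $0\leq m<m'<1$ there are $c,\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0]$, uniformly in $\mu$,
\[
\cF_\beta(B_\mu(m',\varepsilon))\leq\cF_\beta(B_\mu(m,\varepsilon))-c+o_P(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
In case (i), the sets $R_\mu^\pm$ are at distance at least $m_0/2$ from one another in overlap, while a single flip moves $\ov$ by $2\sqrt M/n$. So every path between two of them leaves $R$. At $\beta=\infty$ it follows that, with high probability, every $R_\mu^\pm$ contains a local maximum of $H$. The asynchronous dynamics also never leaves $R_\mu^\pm$ if it starts there within $cn/2$ of the largest value of $H$. The theorem describes the landscape, and we make no claim about which other initial states are drawn into these sets.
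\end{remark}

We first prove the theorem for a Gaussian model, and then transfer it to the sparse network.

\subsection{The Gaussian setting}

In this subsection $\alpha>0$ is a free parameter, $1\leq M=o(n)$ is arbitrary, and $\beta<\infty$. Writing $\E_g$ for expectation over $g$ alone, define
\[
\cG_\beta(S)=\frac1{\beta n}\E_g\log\sum_{\sigma\in S}\exp\beta\Big(\frac n2|\ov(\sigma)|^2+\sqrt\alpha\,\HSK(\sigma)\Big).
\]
Put $\theta=\beta\sqrt\alpha$. For $t\geq0$ and $m\in[0,1)$, let
\[
\Lambda(t)=\sqrt\alpha\,P_\theta(t/\sqrt\alpha)-\frac{t^2}2,\qquad\Psi(m)=\frac{m^2}2+\sqrt\alpha\,\inf_{h\geq0}\{P_\theta(h)-hm\}.
\]
The infimum is attained at any $h\geq0$ with $P_\theta'(h)=m$, and such an $h$ exists by Lemma~\ref{lem:properties}(iii). For $a\in\R^M$, let $\Phi$ correspond to the Parisi measure at $(\theta,|a|/\sqrt\alpha)$, and set
\[
\Delta(a)=\sqrt\alpha\,\Big(\Phi\big(0,|a|/\sqrt\alpha\big)-\E\Phi\big(0,a\cdot\xi_1/\sqrt\alpha\big)\Big).
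\]
By Lemma~\ref{lem:jensen}(i), $\Delta(a)\geq0$. The next two lemmas are proved in Appendix~\ref{app:application}.

\begin{lemma}\label{lem:upper}
For any deterministic sets $D=D_n\subseteq\R^M$,
\[
\cG_\beta(\{\sigma:\ov(\sigma)\in D\})\leq\sup_{a\in D,\ |a|\leq2}\{\Lambda(|a|)-\Delta(a)\}+o_P(1).
\]
\end{lemma}

\begin{lemma}\label{lem:profile}
Let $m\in[0,1)$ and $\varepsilon\in(0,1]$, and let $h\geq0$ satisfy $P_\theta'(h)=m$. Uniformly in $\mu$,
\[
\Psi(m)-o_P(1)\leq\cG_\beta(B_\mu(m,\varepsilon))\leq\Psi(m)+(2+\sqrt\alpha\,h)\varepsilon+o(1).
\]
\end{lemma}

\begin{proposition}\label{prop:gaussian}
For $\beta<\infty$, the conclusions of Theorem~\ref{th:hopfield} hold with $\cG_\beta$ in place of $\cF_\beta$. For each $\beta_0>1$, the constants $m_0,c,\varepsilon_0$ can be taken to be the same for all $\beta\in[\beta_0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Case (i).} Let $\beta\geq\beta_0>1$ and $\theta_0=\beta_0\sqrt\alpha$. Choose $\chi$ with $\sqrt\alpha<\chi<\min\{1,\theta_0\}$. By Theorem~\ref{th:response}(ii),
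\[
\Lambda'(t)=P_\theta'(t/\sqrt\alpha)-t\geq(\chi/\sqrt\alpha-1)\,t\qquad(0\leq t\leq\sqrt\alpha\,h_0).
\]
Hence $\Lambda^*=\max\Lambda$ satisfies $\Lambda^*\geq\Lambda(0)+4m_0$ for some $m_0=m_0(\alpha,\beta_0)>0$. Since $\Lambda'\leq1$, we obtain
\begin{equation}\label{eq:nearzero}
\Lambda(t)\leq\Lambda^*-2m_0\qquad(0\leq t\leq2m_0).
\end{equation}
A maximizer $t^*$ of $\Lambda$ therefore satisfies $t^*>2m_0$ and $t^*=P_\theta'(t^*/\sqrt\alpha)<1$. The latter identity gives $\Psi(t^*)=\Lambda^*$. Since $B_\mu(t^*,\varepsilon)\subseteq R_\mu^+$, Lemma~\ref{lem:profile} and the symmetry $\sigma\mapsto-\sigma$ give
\[
\min_{\mu,\pm}\cG_\beta(R_\mu^\pm)\geq\Lambda^*-o_P(1).
\]
Lemma~\ref{lem:upper} gives $\cG_\beta(\Sigma)\leq\Lambda^*+o_P(1)$. This proves the first claim.

For the second claim, let $D$ consist of the vectors $a$ for which no $\mu$ has both $|a_\mu|\geq m_0$ and $|a|^2-a_\mu^2\leq\varepsilon^2$. Those with $|a|\leq2m_0$ are handled by~\eqref{eq:nearzero}. If $a\in D$ and $2m_0<|a|\leq2$, then $|a|^2-\max_\mu a_\mu^2>\varepsilon^2$, and so
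\[
\Var\big((a\cdot\xi_1)^2\big)=2\Big(|a|^4-\sum_\mu a_\mu^4\Big)\geq8m_0^2\varepsilon^2 .
\]
The eighth moment of $a\cdot\xi_1$ is bounded by Khintchine's inequality. By Lemma~\ref{lem:jensen}(ii), $\Delta(a)\geq c(\alpha,\beta_0,\varepsilon)>0$. Now apply Lemma~\ref{lem:upper}.

\emph{Case (ii).} By Theorem~\ref{th:response}(i), for $t>0$,
\[
\Lambda'(t)\leq\min\Big\{\tanh\beta t,\ \sqrt{1-e^{-t^2/\alpha}}\Big\}-t<0 .
\]
So $\sup_{t\geq\varepsilon}\Lambda(t)\leq\Lambda(0)-c$, where $c$ does not depend on $\beta$ if $\alpha\geq1$. Since $\Psi(0)=\Lambda(0)$, the first claim follows from Lemmas~\ref{lem:upper} and~\ref{lem:profile}.

Next, the infimum in the definition of $\Psi$ is concave in $m$. At the point $x\in(0,1)$ it has supergradient $-h$, where $P_\theta'(h)=x$. Inverting the bound of Theorem~\ref{th:response}(i) gives
\[
\Psi(m)-\Psi(m')\geq\int_m^{m'}\Big(\max\Big\{\frac{\operatorname{artanh}x}\beta,\ \sqrt{-\alpha\log(1-x^2)}\Big\}-x\Big)\,dx>0 .
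\]
Again the lower bound can be taken independent of $\beta$ if $\alpha\geq1$. Finally, if $P_\theta'(h)=m'$, then $h\leq P_\theta(h)\leq P_\theta(0)+hm'$, so $h\leq(1+\theta^{-1})/(1-m')$. The second claim now follows from Lemma~\ref{lem:profile}.
\end{proof}

\subsection{The sparse setting}

The following comparison replaces sparse signed weights by Gaussian ones. Its proof is in Appendix~\ref{app:application}.

\begin{lemma}\label{lem:universality}
Let $(W_{ij})_{i<j}$ be independent and centered, with variances $(\alpha+V_{ij})/n$, where $V$ is a symmetric matrix with zero diagonal. For $\beta<\infty$, a nonempty set $S\subseteq\Sigma$, and any $f:S\to\R$, put
\[
Q(W)=\frac1{\beta n}\log\sum_{\sigma\in S}\exp\beta\Big(f(\sigma)+\sum_{i<j}W_{ij}\sigma_i\sigma_j\Big).
\]
Then, for an absolute constant $C$,
\[
\big|\E Q(W)-\E Q(\sqrt{\alpha/n}\,g)\big|\leq\frac{C\beta^2}n\sum_{i<j}\E|W_{ij}|^3+\frac{\beta\op V}{n},\qquad\Var\,Q(W)\leq\frac\alpha n+\frac{\op V}{n^2}.
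\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:hopfield}]
Put $p=d/n$, $J_{ij}=\xi_i\cdot\xi_j$ and $W_{ij}=(A_{ij}-p)J_{ij}/d$. Then
\[
H(\sigma)=\frac n2|\ov(\sigma)|^2-\frac M2+\sum_{i<j}W_{ij}\sigma_i\sigma_j .
\]
Conditionally on $\Xi$, the $W_{ij}$ are as in Lemma~\ref{lem:universality}, with $V_{ij}=(1-p)J_{ij}^2/d-\alpha$. We estimate the two error terms. First,
\[
\frac1n\sum_{i<j}\E|W_{ij}|^3=O\big(npM^{3/2}d^{-3}\big)=O(d^{-1/2}),
\]
so the same sum conditioned on $\Xi$ is $o_P(1)$.

Second, let $N$ be the matrix with zero diagonal and off-diagonal entries
\[
N_{ij}=\frac{J_{ij}^2}M-1=\frac2M\sum_{\mu<\nu}(\xi_i^\mu\xi_i^\nu)(\xi_j^\mu\xi_j^\nu).
\]
Since $(1-p)M/d\to\alpha$, we have $\op V\leq O(1)\op N+o(n)$. For fixed $i$, the variables $\xi_i^\mu\xi_i^\nu$ with $\mu<\nu$ are orthonormal. Thus for distinct $i,j,k,l$,
\[
\E N_{ij}N_{jk}N_{kl}N_{li}=(2/M)^4\binom M2\leq8/M^2 .
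\]
The entries of $N$ have bounded fourth moments, so $\E\operatorname{tr}N^4\leq8n^4/M^2+O(n^3)$. As $M\to\infty$, we conclude that $\op V/n=o_P(1)$.

Each assertion of the theorem involves $O(M)$ sets $S$, all determined by $\Xi$. For $\beta<\infty$, the conditional variance of each $\cF_\beta(S)$ is $O(1/n)$, and $M=o(n)$. Chebyshev's inequality and a union bound therefore give
\[
\max_S|\cF_\beta(S)-\cG_\beta(S)|=o_P(1),
\]
where the maximum is over the nonempty sets among them. Proposition~\ref{prop:gaussian} now proves the theorem for $\beta<\infty$.

For $\beta=\infty$, take the constants that Proposition~\ref{prop:gaussian} provides for $\beta_0=2$. By~\eqref{eq:softmax}, each assertion holds for $\cF_\infty$ up to an additional error $2\log2/\beta'$, for every fixed $\beta'\geq2$. Let $\beta'\to\infty$.
\end{proof}

\subsection{Maximum likelihood in random signed graphs}

Let $x\in\Sigma$ be a hidden labeling and let $\lambda>0$. We consider two models with independent observations $(Y_{ij})_{i<j}$.
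\begin{enumerate}[label={\normalfont(\arabic*)}]
\item \emph{Gaussian synchronization:} $Y_{ij}=\lambda x_ix_j/n+g_{ij}/\sqrt n$.
\item \emph{Random signed graph:} each pair is an edge with probability $d/n$. An edge has sign $x_ix_j$ with probability $1-s$ and the opposite sign otherwise. We let $\sqrt d\,Y$ be the signed adjacency matrix, and assume that $d\to\infty$ and $(1-2s)\sqrt d\to\lambda$.
\end{enumerate}
In both models, the maximum likelihood estimators are the maximizers of $L(\sigma)=\sum_{i<j}Y_{ij}\sigma_i\sigma_j$.

\begin{theorem}\label{th:mle}
Consider either model. If $\lambda>1$, there are $m_0,c>0$ such that, with high probability, every $\sigma$ with $L(\sigma)\geq\max L-cn$ satisfies $|\sigma\cdot x|\geq m_0n$. If $\lambda\leq1$, then $|\sigma\cdot x|/n=o_P(1)$, uniformly over the maximizers $\sigma$ of $L$.
\end{theorem}

\begin{proof}
By symmetry we may take $x$ uniform. Set $M=1$, $\xi^1=x$, $\alpha=\lambda^{-2}$ and $W=(Y-\E[Y\mid x])/\lambda$. Uniformly in $\sigma$,
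\[
\frac{L(\sigma)}\lambda=\frac n2|\ov(\sigma)|^2+\sum_{i<j}W_{ij}\sigma_i\sigma_j+o(n).
\]
In the first model, $W=\sqrt{\alpha/n}\,g$. In the second, the entries of $V$ are $O(1/n)$ and $n^{-1}\sum\E|W_{ij}|^3=O(d^{-1/2})$. As in the preceding proof, Lemma~\ref{lem:universality} and~\eqref{eq:softmax} transfer Proposition~\ref{prop:gaussian} to the maxima of $L/(\lambda n)$. It remains to note that $\alpha<1$ exactly when $\lambda>1$, and that $R=\{\sigma:|\sigma\cdot x|\geq m_0n\}$.
\end{proof}

\appendix

\section{Missing proofs}\label{sec:missing}

\subsection{Proofs from Section~\ref{sec:background}}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:properties}]
Differentiating the equation for $\Phi$ gives $u_t+\frac12u_{xx}+\gamma uu_x=0$. By It\^o's formula,
\[
d\,u(s,X_s)=u_x\,dB_s,\qquad d\,u_x(s,X_s)=-\gamma u_x^2\,ds+u_{xx}\,dB_s .
\]
Start the diffusion at $X_t=x$, and put $\Gamma_{t,x}(s)=\E u(s,X_s)^2$. Then $\Gamma_{t,x}'=\E u_x^2$ and
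\[
u_x(t,x)=\E u_x(s,X_s)+\int_t^s\gamma\,d\Gamma_{t,x}.
\]
Since $u(1,x)=\tanh\theta x$, we obtain $|u|<1$ and $u_x>0$. It\^o's formula also gives $\Gamma_{t,x}''=\E[u_{xx}^2-2\gamma u_x^3]$ almost everywhere. This proves (ii).

Now take $s=1$, use $u_x(1,\cdot)=\theta(1-u(1,\cdot)^2)$, and integrate by parts. We find
\begin{equation}\label{eq:identity}
u_x(t,x)+\gamma(t)u(t,x)^2=\theta-\theta\int_{(t,1]}\Gamma_{t,x}(s)\,\pi(ds).
\end{equation}
Since $\Gamma_{t,x}(s)\geq u(t,x)^2$, this gives $u_x\leq\theta(1-u^2)$.

Next we show that $\Gamma_{t,x}(s)$ is nondecreasing in $|x|$. Run two copies of the diffusion independently until their absolute values meet. The drift is odd, so from then on they can be coupled to have equal absolute values. This coupling preserves the order of the absolute values, and $u(s,y)^2$ is nondecreasing in $|y|$. Hence the left side of~\eqref{eq:identity} is nonincreasing in $|x|$. Subtracting $(\gamma(t)-\kappa)u^2$ completes the proof of (i).

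For (iii), Theorem~\ref{th:parisi}(ii) shows that the smooth function $x\mapsto\Phi(0,x)-\frac12\int t\gamma$ touches the convex function $P_\theta$ from above at $h$. So $P_\theta'(h)$ exists and equals $u(0,h)$. A differentiable convex function has a continuous derivative. Since $P_\theta'(0)=0$, $P_\theta'<1$ and $P_\theta(h)\geq h$, the image of $[0,\infty)$ is $[0,1)$.

By~\eqref{eq:optimality}, $q_0=\Gamma(q_0)\geq u(0,h)^2$. By~\eqref{eq:identity} and~\eqref{eq:optimality},
\[
u_x(0,h)=\theta\int_{[0,1]}(1-\Gamma(s))\,\pi(ds)=\theta\int_{[0,1]}(1-s)\,\pi(ds)=\int_0^1\gamma(t)\,dt .
\]
As $\gamma=0$ on $[0,q_0)$, we also have $u_x(0,h)=\E u_x(q_0,X_{q_0})$, which is at most $1$ by~\eqref{eq:optimality}.

For (iv), note that $\gamma\leq2$ on $[0,1/2]$, since $\gamma$ is nondecreasing and $\int\gamma\leq1$. For $t<T\leq1/2$, Duhamel's formula reads
\[
u(t)=\varphi_{T-t}*u(T)+\int_t^T\gamma(s)\,\varphi_{s-t}*(uu_x)(s)\,ds .
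\]
Differentiate, and use $\|\varphi_t'\|_1\leq t^{-1/2}$ and $|u|\leq1$. In the supremum norm,
\begin{align*}
\|u_x(t)\|&\leq(T-t)^{-1/2}+2\int_t^T(s-t)^{-1/2}\|u_x(s)\|\,ds,\\
\|u_{xx}(t)\|&\leq(T-t)^{-1/2}\|u_x(T)\|+2\int_t^T(s-t)^{-1/2}\big(\|u_x(s)\|^2+\|u_{xx}(s)\|\big)\,ds .
\end{align*}
Apply the singular Gr\"onwall inequality~\cite[Lemma 7.1.1]{henry} to the first line with $T=1/2$, and then to the second with $T=3/8$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:response}}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
We may assume that $h>0$. Write $z=u(0,\cdot)$ and
\[
\delta(y)=\int_h^{|y|}x\Big(\frac{z(h)}h-\frac{z(x)}x\Big)\,dx=\Phi(0,h)-\Phi(0,y)+\frac{z(h)}{2h}(y^2-h^2).
\]
By concavity, $z(x)/x$ is nonincreasing on $(0,\infty)$, so $\delta\geq0$. Since $\E\delta(Y)=\Phi(0,h)-\E\Phi(0,Y)$, part (i) follows.

If (ii) fails, there is a sequence of admissible triples $(\theta_k,h_k,Y_k)$ with $\E\delta_k(Y_k)\to0$. By Theorem~\ref{th:response}(ii) and convexity, $z_k(h_k)=P_{\theta_k}'(h_k)\geq b$ for some $b>0$ independent of $k$. By Lemma~\ref{lem:properties}(iii), $\gamma_k=0$ on $[0,b^2)$. Hence $z_k=\varphi_{b^2}*u_k(b^2,\cdot)$.

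By Helly's theorem, along a subsequence $z_k$ converges locally uniformly to the Gaussian convolution $z$ of a bounded function. We may also assume that $h_k\to h>0$ and that $Y_k\to Y$ in law. The bound on eighth moments gives $\Var(Y^2)\geq K^{-1}$.

The limit $z$ is real analytic, bounded and not identically zero, so it is not linear on any interval. Therefore the nonincreasing function $z(x)/x$ is strictly decreasing. The locally uniform limit $\delta$ of the $\delta_k$ is then positive except at $\pm h$. By Fatou's lemma $\E\delta(Y)=0$, so $Y^2=h^2$ almost surely. This contradicts $\Var(Y^2)>0$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:application}}\label{app:application}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $\eta>0$. Let $\mathcal N$ be an $\eta$-net of $\{a\in D:|a|\leq2\}$, contained in that set, of size at most $(1+4/\eta)^M=e^{o(n)}$. For $a\in\mathcal N$ put
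\[
Z_a=\frac1{\beta n}\log\sum_{\sigma\in\Sigma}\exp\beta\Big(\sqrt\alpha\,\HSK(\sigma)+\sum_i(a\cdot\xi_i)\sigma_i\Big)-\frac{|a|^2}2 .
\]
If $|\ov-a|\leq\eta$, then $\frac12|\ov|^2\leq a\cdot\ov-\frac12|a|^2+\frac12\eta^2$. On the event that $|\ov(\sigma)|\leq2$ for all $\sigma$, it follows that
\[
\cG_\beta(\{\ov\in D\})\leq\E_g\max_{a\in\mathcal N}Z_a+\eta^2/2+o(1).
\]
Each $Z_a$ is $\sqrt{\alpha/n}$-Lipschitz in $g$. By Gaussian concentration, $\E_g\max_aZ_a\leq\max_a\E_gZ_a+o(1)$.

Each $\E_gZ_a$ is a convex function of $\Xi$ and is $2/\sqrt n$-Lipschitz in the Frobenius norm. By Talagrand's inequality for convex Lipschitz functions~\cite[Theorem 5.2.16]{vershynin}, it exceeds its mean by $\eta$ with probability $e^{-\Omega(n)}$. This survives a union bound over $\mathcal N$.

Finally, apply Theorem~\ref{th:parisi}(i) with $Y_i=a\cdot\xi_i/\sqrt\alpha$ and the Parisi measure at $(\theta,|a|/\sqrt\alpha)$. This gives $\E Z_a\leq\Lambda(|a|)-\Delta(a)+o(1)$, uniformly in $a$. Let $\eta\to0$.
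\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Consider the weights
\[
\exp\theta\big(\HSK(\sigma)+hn\,m_\mu(\sigma)\big),
\]
and let $\langle\cdot\rangle$ denote the corresponding Gibbs average. The substitution $\sigma_i\mapsto\xi_i^\mu\sigma_i$ turns this system, in law, into the SK model in the constant field $h$. On $B_\mu(m,\varepsilon)$ we have $|m_\mu-m|\leq\varepsilon$ and $\big||\ov|^2-m^2\big|\leq4\varepsilon$. Inserting the field and then summing over all of $\Sigma$ gives the upper bound.

For the lower bound, we show that $B_\mu(m,\varepsilon)$ carries almost all of the Gibbs mass. For $\eta>0$, the expected free energy of this system restricted to $\{m_\mu\geq m+\varepsilon/2\}$ is at most
\[
P_\theta(h+\eta)-\eta(m+\varepsilon/2)+o(1).
\]
Since $P_\theta'(h)=m$, this is strictly below $P_\theta(h)$ for small $\eta$. The same argument applies to $\{m_\mu\leq m-\varepsilon/2\}$. By Gaussian concentration, the expected Gibbs mass of $\{|m_\mu-m|\geq\varepsilon/2\}$ tends to $0$, at a rate that depends on neither $\Xi$ nor $\mu$.

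By exchangeability, $\E_g\langle\sigma_i\sigma_j\rangle=c_n\xi_i^\mu\xi_j^\mu$ for all $i\neq j$, with $|c_n|\leq1$. Hence
\[
\E_g\Big\langle\sum_{\nu\neq\mu}m_\nu^2\Big\rangle\leq\frac{2M}n+\sum_{\nu\neq\mu}\Big(\frac{\xi^\mu\cdot\xi^\nu}n\Big)^2\leq\frac{2M}n+\op{\Xi^T\Xi/n-I}^2 .
\]
By~\eqref{eq:gram}, this is $o_P(1)$ uniformly in $\mu$.

Thus, for $\Xi$ in an event of high probability and for every $\mu$, the set $B_\mu(m,\varepsilon)$ has Gibbs mass at least $1/2$ with probability $1-o(1)$ over $g$. The unrestricted free energy concentrates at $P_\theta(h)$. So, with probability $1-o(1)$, the random variable whose mean defines $\cG_\beta(B_\mu(m,\varepsilon))$ is at least $\Psi(m)-(2+\sqrt\alpha\,h)\varepsilon-o(1)$. Its variance is $O(1/n)$, so its mean obeys the same bound. Since $\cG_\beta(B_\mu(m,\varepsilon))$ is nondecreasing in $\varepsilon$, we may use this bound with an arbitrarily small radius.
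\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:universality}]
Let $\partial$ denote the derivative in the coordinate $W_{ij}$, and let $\langle\cdot\rangle$ be the Gibbs average on $S$. Then
\[
|\partial Q|\leq\frac1n,\qquad\partial^2Q=\frac\beta n\big(1-\langle\sigma_i\sigma_j\rangle^2\big),\qquad|\partial^3Q|\leq\frac{2\beta^2}n .
\]
The Efron--Stein inequality gives $\Var\,Q\leq n^{-2}\sum_{i<j}\Var\,W_{ij}$, which implies the variance bound.

For the mean, replace the $W_{ij}$ one at a time by centered Gaussians with the same variances. By Taylor's theorem, this changes $\E Q$ by at most $C\beta^2n^{-1}\sum\E|W_{ij}|^3$. Next, give the Gaussians the variances $(\alpha+tV_{ij})/n$ for $t\in[0,1]$. Gaussian integration by parts yields
\[
\frac d{dt}\E Q=\frac\beta{2n^2}\,\E\Big\langle\sum_{i<j}V_{ij}\big(1-\sigma_i\tau_i\,\sigma_j\tau_j\big)\Big\rangle,
\]
where $\sigma$ and $\tau$ are independent samples from the Gibbs measure. The sum is at most $n\op V$ in absolute value. Integrating over $t$ completes the proof.
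\end{proof}

\end{document}
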